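# MTL Path Checking of Polynomial Loops under Polynomial Motion Is Decidable Exactly up to Quadratic Motion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far the exact verification of cyclic polynomial trajectories extends from linear temporal logic (LTL) to metric temporal logic (MTL). A trajectory circles a polynomial loop forever, and has completed $v(t)$ laps at time $t$, where $v$ is an increasing polynomial. Atomic propositions are polynomial inequalities, and all coefficients are rational. Selvaratnam, Cantoni, Davoren and Shames showed that the verdict for LTL without 'next' is computable and independent of $v$. For continuous-time MTL with punctual intervals, we show that verification is decidable when $\deg v\le 2$. For every such $v$ of degree at least three, there are two regions of the real line for which it is undecidable along the loop $s(1-s)$. The trajectory and regions are fixed, and one unbounded operator in the formula suffices. Consequently, LTL itself is undecidable for a fixed convoy following that trajectory at constant time offsets. Without punctual intervals, verification is decidable in every degree.

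## 1. Introduction

In path checking, one signal is tested against one specification. Selvaratnam, Cantoni, Davoren and Shames [1] solve this problem exactly for polynomial paths, semi-algebraic regions and LTL without next. They describe a perpetual trajectory by a loop and a *cyclic motion* along it. The trace of such a trajectory is a lasso word that does not depend on the motion, so the verdict is computable however the speed varies. Their conclusion proposes an extension to bounded temporal operators, for which the motion does matter.

We find the limit of that extension for polynomial motions. Let $v(t)$ be the number of laps completed at time $t$, and let MITL denote MTL without singleton intervals [2].

| Specification | $\deg v\le2$ | $\deg v\ge3$ |
|---|---|---|
| LTL without next | decidable [1] | decidable [1] |
| MITL | decidable (Theorem 1) | decidable (Theorem 2) |
| MTL | decidable (Theorem 1) | undecidable for every $v$ (Theorem 3) |

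The lower bound uses a quadratic loop in one dimension and two atomic propositions. Its formulas have the form $\lozenge\psi$, where all operators of $\psi$ are bounded. It also has a consequence in the logic of [1]. Finitely many robots executing this motion plan at fixed time offsets each have a lasso trace, but their joint trace has an undecidable LTL theory (Corollary 1).

Earlier path checking algorithms treat signals over a bounded horizon [3], or timed paths that are finite or ultimately periodic [4]. An accelerating trajectory is neither, although its trace is periodic. The familiar undecidability of MTL concerns satisfiability [2]. There the signal is chosen freely, and a unit delay copies each configuration of a machine into the next. Such a delay can also model a queue, as in [5]. In our setting nothing about the signal can be chosen. We must show that one polynomial trajectory already contains every accepting computation, in a form that a formula can recognise, and contains no false ones.

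Several ingredients are borrowed. The strategy of finding arbitrary finite patterns inside a fixed arithmetic object is used for first-order theories by Hieronymi and Schulz [6] and by Karimov, Nieuwveld and Ouaknine [7]. Our queue has a multiplicative delay. The undecidability of monadic arithmetic with such a map goes back to Robinson [8] and to Elgot and Rabin [9]. Those results quantify over sets, which MTL cannot do. For the positive result, we combine the stacking of unit intervals from [10] with Semenov's theorem on recurrent words [11, 12]. The latter is applied to torus rotations in a similar way in [13].

The scope of the lower bound should be kept in mind. Motions of degree at least two have unbounded speed, as the definitions of [1] permit. Our construction also uses regions that the trajectory touches only at isolated instants, which is the zero-robustness case that [1] is designed to handle.

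*Overview:* Section 2 states the published results we use, and Section 3 formulates the problem. Section 4 gives the two decision procedures. Section 5 proves the lower bound. It shows that a trajectory can be sampled against a delayed copy of itself (Lemma 3), that the samples obey a square-root law near certain times (Lemma 5), and that this law implements a reliable queue with arbitrary contents (Lemmas 6 and 7). Section 6 illustrates the construction and treats the convoy. Section 7 concludes.

## 2. Preliminaries

### 2.1. Notation

Let $\|y\|$ denote the distance from $y$ to the nearest integer, for $y$ in $\mathbb R$ or $\mathbb R/\mathbb Z$. Every positive integer is uniquely $e^2u$ with $u$ square-free, and $u$ is its *square-free part*. First-order (FO) and monadic second-order (MSO) formulas on words use the order of positions and the letters. We use exact computation with real algebraic numbers, and Tarski's quantifier elimination, without further comment.

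### 2.2. Logic on words

**Proposition 1** ([14, 15]). *Every FO sentence on non-empty finite words can be effectively translated into an equivalent temporal formula, evaluated at the first position, that uses only letters, Boolean connectives and strict until.*

We also use two standard consequences of Ehrenfeucht–Fraïssé games. The words $w^e$ and $w^{e'}$ satisfy the same FO sentences of quantifier rank $R$ whenever $e,e'\ge2^R$. This equivalence is preserved by finite and infinite concatenation.

An infinite word is *uniformly recurrent* iff each of its factors occurs infinitely often, with bounded gaps.

**Proposition 2** ([11, 12]). *Given an MSO sentence, an algorithm for the letters of a uniformly recurrent word, and an algorithm deciding which finite words occur in it, one can decide whether the word satisfies the sentence.*

### 2.3. Tag systems

A *tag system* has an alphabet $\{1,\dots,S\}$ and a non-empty word $\pi(a)$ for each letter $a\ne S$. One step replaces $aa'w$, where $a\neq S$, by $w\pi(a)$. A word is *accepted* iff finitely many steps lead from it to a word beginning with $S$.

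**Proposition 3** ([16]). *There is a tag system for which it is undecidable whether a given non-empty word is accepted.*

This is the Cocke–Minsky simulation applied to a universal Turing machine. We fix such a system throughout.

### 2.4. Equidistribution

By Weyl's criterion, a sequence of real vectors is equidistributed modulo one iff every non-trivial integer combination of its coordinates is. The following is a special case of Boshernitzan's theorem.

**Proposition 4** ([17]). *Let $\Phi$ be a real algebraic function defined for large arguments. If $|\Phi(y)-f(y)|/\log y\to\infty$ for every $f\in\mathbb Q[y]$, then the values of $\Phi$ at the large integers are equidistributed modulo one.*

Finally, the square roots of distinct square-free positive integers are linearly independent over $\mathbb Q$ [18].

## 3. Problem formulation

### 3.1. Cyclic polynomial trajectories

**Assumption 1.**

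1. The loop is $r\in\mathbb Q[s]^n$, with $r(0)=r(1)$.
2. The observation map is $h(x)=\{\mathtt g_i\mid g_i(x)\le0\}$, where $g_1,\dots,g_M\in\mathbb Q[x_1,\dots,x_n]$.
3. The motion $v\in\mathbb Q[t]$ has degree $d\ge1$, is increasing on $[0,\infty)$, and satisfies $v(0)=0$.

The trajectory and its observed signal are
$$x(t):=r(v(t)\bmod 1),\qquad z:=h\circ x .$$

Let $\Gamma$ consist of $0$ and the roots in $[0,1)$ of the non-zero polynomials $g_i\circ r$. The points of $\Gamma$, and the open arcs between them in $\mathbb R/\mathbb Z$, are the *phase cells*. The map $h\circ r$ is constant on each phase cell, and its value there is computable.

### 3.2. Metric temporal logic

MTL formulas are generated by
$$\varphi::=\mathtt g_i\mid\neg\varphi\mid\varphi\wedge\varphi\mid\varphi\,\mathscr U_I\,\varphi,$$
where $I\subset(0,\infty)$ is a non-empty interval with endpoints in $\mathbb Q\cup\{\infty\}$. We have $z,t\models\varphi\,\mathscr U_I\,\psi$ iff there is a *witness* $t'\in t+I$ such that $\psi$ holds at $t'$ and $\varphi$ holds throughout $(t,t')$. Intervals containing $0$ can be expressed by an extra disjunction.

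Write $\lozenge_I\psi$ for $\mathrm{true}\ \mathscr U_I\,\psi$, and $\lozenge$ for $\lozenge_{(0,\infty)}$. An operator is *bounded* iff its interval is bounded. The *delay* $\lozenge_{\{\theta\}}\psi$ says that $\psi$ holds at $t+\theta$. MITL excludes singleton intervals.

**Problem 1** (Timed verification). Under Assumption 1, given an MTL formula $\varphi$, determine whether $z,0\models\varphi$.

## 4. Decidable cases

In this section the loop, the regions and the motion are all part of the input.

### 4.1. Motions of degree at most two

The first step trades the metric operators for delayed copies of the signal, as in [10].

**Lemma 1.** *Let every finite endpoint in $\varphi$ be an integer multiple of the rational $\Delta>0$. One can compute $H\in\mathbb N$ and an FO formula $\varphi^*(t)$ over $([0,\infty),<)$, with unary predicates*
$$t\in\Delta\mathbb Z,\qquad \mathtt g_i\in z(t+k\Delta)\quad(0\le k\le H),\tag{1}$$
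*such that $\varphi^*(t)$ is equivalent to $z,t\models\varphi$ for every signal $z$.*

*Proof.* For $c>0$, the formula $\varphi\,\mathscr U_{(c,\infty)}\psi$ is equivalent to $\varphi\,\mathscr U_{\{c\}}(\varphi\wedge(\varphi\,\mathscr U_{(0,\infty)}\psi))$. The interval $[c,\infty)$ adds the disjunct $\varphi\,\mathscr U_{\{c\}}\psi$. We may therefore assume that $(0,\infty)$ is the only unbounded interval.

Proceed by induction. Atoms, Boolean connectives and $\mathscr U_{(0,\infty)}$ are immediate. MTL refers only to the future, so a subformula holds for $z$ at $t+k\Delta$ iff it holds for $z(\cdot+k\Delta)$ at $t$. This is expressed by raising the indices in its translation by $k$.

For a bounded until at $t$, let $B$ be the block $[i\Delta,(i+1)\Delta)$ containing $t$. It is FO-definable from $t$. Every relevant time is uniquely $t'+k\Delta$, with $t'\in B$ and $k$ bounded. Such times are ordered lexicographically by $(k,t')$. Whether $t'+k\Delta-t$ lies in $I$ depends only on $k$ and the order of $t'$ and $t$. Each of the two quantifiers in the semantics thus becomes a finite combination of quantifiers over $B$. ∎

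**Theorem 1.** *Problem 1 is decidable for $d\le2$.*

The reason is that delayed copies of a quadratic motion differ by linear functions. Their relative phases are periodic, and only a torus rotation remains to be analysed.

*Proof.* Apply Lemma 1. Suppose time is cut into an alternating sequence of instants and open intervals, on each of which the predicates (1) are constant. Form the word that records the kind of each piece and its predicates. Then $\varphi^*(0)$ translates into an FO sentence about this word. Indeed, choosing a time amounts to choosing a piece, and a position relative to the finitely many times already chosen in that piece. Let $R$ be the quantifier rank of the sentence.

If $d=1$, the predicates have a common rational period. The word is then a computable lasso, and we are done.

Let $d=2$, and let $a$ be the leading coefficient of $v$. Then
$$v(t+k\Delta)=v(t)+\ell_k(t),\qquad \ell_k(t):=2ak\Delta t+v(k\Delta).$$
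Choose a positive $P\in\Delta\mathbb Z$ such that $2a\Delta P\in\mathbb Z$ and $v(P\nu)\in\mathbb Z$ for all $\nu\in\mathbb N$. For $t=P\nu+y$ with $0\le y\le P$, we have
$$\ell_k(t)\equiv\ell_k(y),\qquad v(t)\equiv v(y)+2aPy\nu \pmod 1.\tag{2}$$

Draw the lines $Y=\gamma-\ell_k(y)$, for $\gamma\in\Gamma$ and $0\le k\le H$, on the cylinder $[0,P]\times\mathbb R/\mathbb Z$. Let $0=y_0<\dots<y_N=P$ comprise the multiples of $\Delta$ and the abscissae at which distinct lines meet. These are computable algebraic numbers. The lines cut each circle $y=y_i$ into points and open arcs.

Over $(y_i,y_{i+1})$ the lines are disjoint, and the predicates (1) are constant on each line and on each band between lines. The curve $(y,v(t))$ crosses every line upwards, because every $v(t+k\Delta)$ is increasing. It therefore visits the lines and bands in a fixed cyclic order. Its word over this strip has the form
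$$w'\,w_i^{\,e}\,w'',$$
where $w_i$ describes one full cycle. The partial cycles $w'$ and $w''$ depend only on the point or arc in which the curve meets each of the circles $y=y_i$ and $y=y_{i+1}$.

Since $v'\to\infty$, we have $e\ge2^R$ in all strips once $\nu$ exceeds a computable bound. Replace each such $e$ by $2^R$. This preserves the truth of the sentence. The resulting word is a computable prefix followed by the image, under a computable non-erasing morphism, of a tail of the word $\omega$ defined as follows. By (2), the letter $\omega(\nu)$ lists, for each $i$, the point or arc containing
$$v(y_i)+\nu\alpha_i\bmod 1,\qquad \alpha_i:=2aPy_i .$$
It suffices to decide MSO sentences about a tail of $\omega$.

The coordinates with rational $\alpha_i$ have a common period $D$. A coordinate with irrational $\alpha_i$ meets each arc endpoint for at most one $\nu$, which can be found by linear algebra in a number field. Discard a prefix containing all these exceptions. The remaining word codes the orbit $\nu\mapsto\nu(1/D,\alpha_0,\dots,\alpha_N)$ of a torus rotation by open sets.

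An orbit of a rotation returns with bounded gaps to every open set that it meets, so this word is uniformly recurrent. A given factor occurs iff the orbit closure meets a certain finite union of open boxes with algebraic endpoints. By Kronecker's theorem, the closure is the subgroup defined by the integer relations modulo one among $1/D,\alpha_0,\dots,\alpha_N$. These relations are computable, so occurrence is decidable. Proposition 2 now applies. ∎

### 4.2. Specifications without punctual intervals

**Theorem 2.** *Problem 1 is decidable for MITL formulas, in every degree $d$.*

*Proof.* By Theorem 1, assume $d\ge2$. For each subformula we compute a threshold $T$ and a description of its truth set. On $[0,T]$ this set is a finite union of intervals with algebraic endpoints. From $T$ onwards, membership depends only on the phase cell of $v(t)$. Atoms and Boolean connectives are immediate.

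Consider $\varphi\,\mathscr U_I\,\psi$, and let $c=\inf I$. Choose a rational $\lambda>0$ with $(c,c+\lambda)\subset I$, and with $\lambda\le c$ if $c>0$. Choose $T$ beyond the thresholds of $\varphi$ and $\psi$, and so large that each lap after $T$ takes less than $\lambda/2$.

Any witness later than $\max(t,T)+c+\lambda$ can be moved one lap earlier. Hence the truth set on $[0,T]$ depends only on a bounded time interval, and can be computed by quantifier elimination.

Let $t\ge T$. If $c>0$, the formula holds iff $\varphi$ holds on every phase cell and $\psi$ holds on some phase cell. If $c=0$, moving witnesses shows that it agrees with $\varphi\,\mathscr U_{(0,\infty)}\psi$. This depends only on the sequence of cells to be visited, and hence only on the current cell. ∎

## 5. Motions of degree three and higher

### 5.1. Overview of the construction

Fix a motion $v$ of degree $d\ge3$. For a positive integer $\mu$, to be chosen last, take $n=1$ and
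$$r(s)=s(1-s),\qquad g_1(x)=\prod_{i=0}^{\mu-1}\bigl(x-r(i/\mu)\bigr)^2,\qquad g_2(x)=x.\tag{3}$$
Since $r(s)=r(s')$ iff $s'\in\{s,1-s\}$, the proposition $\mathtt g_1$ holds iff $\mu v(t)\in\mathbb Z$. Similarly, $\mathtt g_2$ holds iff $v(t)\in\mathbb Z$.

Each time the copy $v(t+1)$ gains a lap on $v(t)$, we record the phase of $v$. From time to time the recorded phase comes to rest and then accelerates again. The positions at which it subsequently crosses its $k$th threshold behave like a large multiple of $\sqrt k$. Read modulo a constant, these positions are independent for odd square-free $k$, but are linearly related along $k,4k,16k,\dots$. Independence lets us write arbitrary data, and the relation delivers that data later, in order.

### 5.2. Observable functions

Let $\mathsf U$ stand for $\mathscr U_{(0,1)}$. Every use of $\mathsf U$ below has its witness, if there is one, less than one time unit away. The construction is therefore equally valid with $\mathsf U=\mathscr U_{(0,\infty)}$.

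**Definition 1.** A finite-valued function of time is *observable* iff, for all multiples $\mu$ of some positive integer, each of its level sets agrees at all large times with the truth set of a formula built from $\mathtt g_1,\mathtt g_2$, Boolean connectives, delays and $\mathsf U$.

Finite combinations and delays of observable functions are observable. If $E$ defines a discrete unbounded set of times whose gaps tend to zero, then $\neg E\ \mathsf U\ (E\wedge\psi)$ evaluates $\psi$ at the next such time.

Applying this operation $i\ge1$ times to $\mathtt g_2$, with $E=\mathtt g_1$, expresses $\lfloor\mu v(t)\rfloor+i\equiv0\pmod\mu$. It follows that, for each fixed $m$, both $\lfloor mv(t)\rfloor\bmod m$ and the predicate $mv(t)\in\mathbb Z$ are observable.

**Lemma 2.** *For every $f\in\mathbb Q[t]$ of degree less than $d$ and every $\eta>0$, there is an observable function $\hat f$, with values in $\mathbb Q/\mathbb Z$, such that $\|\hat f(t)-f(t)\|<\eta$ for all $t$.*

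*Proof.* Consider the additive group generated by the polynomials $v(t+\theta)$, for rational $\theta\ge0$. It is closed under $f\mapsto f(\cdot+\theta)-f$. For $\theta>0$ and non-constant $f$, this operation lowers the degree by one and multiplies the leading coefficient by $\theta\deg f$. The group thus contains polynomials of each degree below $d$, with any non-zero rational leading coefficient. By induction on the degree, it contains all rational polynomials of degree below $d$.

Write $f=\sum_i n_i\,v(\cdot+\theta_i)$ with integers $n_i$, and choose an integer $\mu_0>\sum_i|n_i|/\eta$. Then take $\hat f(t)=\sum_i n_i\lfloor\mu_0v(t+\theta_i)\rfloor/\mu_0\bmod 1$. ∎

Lemma 2 gives approximate readings. We also need one exact reading. Define
$$q(t):=v(t+1)-v(t),\qquad F:=v\circ q^{-1},$$
where $q$ is inverted on a half-line on which it is increasing.

**Lemma 3** (Beat Lemma). *Fix $m\ge3$. There are increasing times $\sigma(j)$, indexed by the large integers and called beats, such that $j-1<q(\sigma(j))<j$. The set of beats is observable, and so is the value $\lceil mF(j)\rceil\bmod m$ at the beat $\sigma(j)$.*

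*Proof.* Let $t_i=v^{-1}(i/m)$. The set of these times is observable. Because $mv(t_i)$ is an integer,
$$\lfloor mq(t_i)\rfloor=\lfloor mv(t_i+1)\rfloor-\lfloor mv(t_i)\rfloor ,$$
so this quantity is observable modulo $m$ at $t_i$. So is its value at the next time $t_{i+1}$.

Since $q'/v'\to0$, we have $0<q(t_{i+1})-q(t_i)<1/m$ for large $i$. Hence there is an integer $j$ with
$$q(t_i)<j\le q(t_{i+1})$$
iff the two observed values are $-1$ and $0$ modulo $m$. In that case put $\sigma(j)=t_i$. Applying $F$ gives $i/m<F(j)\le(i+1)/m$. Therefore $\lceil mF(j)\rceil=\lfloor mv(t_i)\rfloor+1$. ∎

### 5.3. Resonances

The rational function $\rho:=v'/q'$ equals $t/(d-1)+O(1)$. Differentiating $F\circ q=v$ gives
$$F'(q(t))=\rho(t),\qquad 0<F''(q(t))\asymp t^{2-d},\qquad F'''(q(t))=O(t^{3-2d}).\tag{4}$$
For a large integer $\nu$, define the *resonance time* $\tau_\nu$ by $\rho(\tau_\nu)=\nu$, and let $J_\nu=q(\tau_\nu)$.

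By inversion of $\rho$ at infinity, $\tau_\nu$ is an algebraic function of $\nu$, given by a convergent Laurent series in $1/\nu$ with rational coefficients. The same is true of $J_\nu$, $F(J_\nu)$ and $F''(J_\nu)$. We can therefore write
$$\tau_\nu=(d-1)\nu+\tau^0+o(1),\qquad J_\nu=\tilde J(\nu)+O(1),\qquad F(J_\nu)-\nu J_\nu=b(\nu)+\varepsilon_\nu .$$
Here $\tau^0\in\mathbb Q$, the polynomials $\tilde J$ and $b$ are rational, $\tilde J(0)=0$, and $\varepsilon_\nu=O(1/\nu)$.

Let $p\ge0$ be the largest integer for which $\nu^{(d-2)/2}|\varepsilon_\nu|^p\to\infty$. If $\varepsilon_\nu$ vanishes identically, let $p=0$. Note that $p$ depends only on $v$.

Now fix any integer $m\ge8$ with $mb(0)\in\mathbb Z$, and put
$$G_\nu(j):=m\bigl(F(j)-\nu j-b(\nu)\bigr).$$
This function is strictly convex for large $j$, with minimum $m\varepsilon_\nu=o(1)$ at $J_\nu$. For $k\ge1$, let $J_{\nu,k}>J_\nu$ be the solution of $G_\nu=k$. Define
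$$\Lambda_\nu:=\sqrt{\frac{2}{mF''(J_\nu)}},\qquad A_i(\nu):=\binom{1/2}{i}(-m\varepsilon_\nu)^i\Lambda_\nu,\qquad X_\nu(k):=\sum_{i=0}^pA_i(\nu)\,k^{1/2-i}.\tag{5}$$

We have $\Lambda_\nu^2\sim\kappa\nu^{d-2}$, where $m\kappa$ is a positive rational independent of $m$. For $0\le i\le p$, the function $A_i(\nu)$ is asymptotic to a non-zero rational multiple of $\sqrt\kappa\,\nu^{\alpha_i}$, where $\alpha_0>\dots>\alpha_p>0$.

**Lemma 4.** *There is a constant $C$, depending only on $v$ and $m$, such that for all large $\nu$ and $1\le k\le\sqrt\nu$,*
$$\bigl|\lfloor J_{\nu,k}\rfloor-\tilde J(\nu)-X_\nu(k)\bigr|\le C .$$
*Moreover, $q^{-1}(J_{\nu,k})=\tau_\nu+o(1)$ uniformly over this range, and $J_{\nu,1}-J_\nu\to\infty$.*

*Proof.* Let $0\le y\le2\Lambda_\nu\nu^{1/4}$. Since $d\ge3$, we have $y=o(\nu^{d-2})$, and so $q^{-1}(J_\nu+y)=\tau_\nu+o(1)$. Taylor's theorem and (4) give
$$G_\nu(J_\nu+y)=m\varepsilon_\nu+(y/\Lambda_\nu)^2\bigl(1+O(y\nu^{1-d})\bigr).$$
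For $k\le\sqrt\nu$, the number $y=J_{\nu,k}-J_\nu$ therefore lies in this range and satisfies
$$y=\Lambda_\nu\sqrt{k-m\varepsilon_\nu}+O(y^2\nu^{1-d})=\Lambda_\nu\sqrt{k-m\varepsilon_\nu}+O(\nu^{-1/2}).$$
The binomial expansion of the main term is $X_\nu(k)+O(\Lambda_\nu|\varepsilon_\nu|^{p+1})$. The last error is bounded, by the choice of $p$. ∎

We next make these crossings visible to a formula. Fix any $\eta>0$, and choose an integer $Q\ge(C+2)/\eta$. Then choose a positive integer $P$ such that
$$\tilde J(\nu)\in Q\mathbb Z,\qquad b(\nu)-b(0)\in\mathbb Z\qquad\text{for all }\nu\in P\mathbb N.\tag{6}$$

Give the beat $\sigma(j)$ two observable labels. Its *residue* is $\lceil mF(j)\rceil-mb(0)\bmod m$, from Lemma 3. Its *reading* is an approximation to $q(\sigma(j))/Q$ modulo one, with error below $1/Q$, from Lemma 2. The reading is thus within $2/Q$ of $j/Q$.

Apply Lemma 2 also to the linear polynomial $(t-\tau^0)/((d-1)P)$, and rescale the representative nearest zero. With sufficient precision this gives an observable real function $\delta$ such that, at large times,
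$$|\delta(t)-10m(t-\tau_\nu)|<1$$
for some $\nu\in P\mathbb N$. Whenever $t$ is within $1/m$ of a resonance time indexed by $P\mathbb N$, this holds for that resonance.

Let $\mathsf{start}$ be the predicate $-4\le\delta\le-2$, and let $\mathsf{stop}$ be $\delta>5$. The *window* opened at a time satisfying $\mathsf{start}$ is the word of labels of the subsequent beats, up to but excluding the first beat that satisfies $\mathsf{stop}$.

The gaps between beats tend to zero. So each sufficiently late window lies within $0.6/m$ of some $\tau_\nu$ with $\nu\in P\mathbb N$, and contains all beats within $0.1/m$ of it. We call it a *window at $\nu$*. Every large $\nu\in P\mathbb N$ has a window, because $\mathsf{start}$ holds at $\tau_\nu-0.3/m$.

A *rise* is a position in a window whose successor has residue greater by one, modulo $m$. Discard the first rise if its residue is zero, and number the remaining rises $1,2,\dots$. Let $\xi(k)$ be the reading of rise $k$, and put
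$$x_\nu(k):=X_\nu(k)/Q .$$

**Lemma 5** (Square-root law). *In a window at a sufficiently large $\nu$, rise $k$ exists for every $1\le k\le\sqrt\nu$. Its residue is $k\bmod m$, and $\|\xi(k)-x_\nu(k)\|\le\eta$.*

*Proof.* By (6), the residue of beat $j$ is $\lceil G_\nu(j)\rceil\bmod m$. For $|t-\tau_\nu|\le1/m$,
$$|G_\nu'(q(t))|=m\,|\rho(t)-\nu|\le\frac1{d-1}+o(1)<1 .$$
Thus $\lceil G_\nu(j)\rceil$ changes by $-1$, $0$ or $1$ between consecutive beats of the window. A rise occurs at $j$ iff $G_\nu(j)\le k<G_\nu(j+1)$ for an integer $k$, and its residue is then $k\bmod m$.

Since $G_\nu>-1$, only $k\ge0$ can occur. By convexity, each $k$ occurs at most once, and these rises appear in increasing order of $k$. For $k\ge1$, the position is $j=\lfloor J_{\nu,k}\rfloor$. By Lemma 4, it lies in the window, together with its successor, when $k\le\sqrt\nu$. Finally, Lemma 4 and (6) give $\|\xi(k)-x_\nu(k)\|\le(C+2)/Q\le\eta$. ∎

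### 5.4. A reliable channel

We now choose $m$ and $\eta$. Define integers $c_l$ by
$$\sum_{l=0}^{p+1}c_lY^l=\prod_{i=0}^p(4^iY-2).$$
All roots are positive, so every $c_l$ is non-zero. Replacing $k$ by $4k$ multiplies $k^{1/2-i}$ by the root $2\cdot4^{-i}$. Hence
$$\sum_{l=0}^{p+1}c_l\,x_\nu(4^lk)=0\qquad\text{for every }k.\tag{7}$$

By the Vandermonde determinant, there are rationals $\lambda_0,\dots,\lambda_p$ for which the numbers $\omega_{li}:=c_l(2\cdot4^{-i})^l\lambda_i$ satisfy
$$\sum_{i=0}^p\omega_{0i}=\tfrac12,\qquad\sum_{i=0}^p\omega_{li}=0\quad(1\le l\le p).\tag{8}$$
Since $\sum_{l=0}^{p+1}\omega_{li}=0$ for each $i$, we also have $\sum_i\omega_{p+1,i}=-\frac12$.

Let $L>S$ be an even common denominator of all the $\omega_{li}$, where $S$ is the size of the tag alphabet. Choose $m$ divisible by $4^{p+1}L$, with $mb(0)\in\mathbb Z$. Doubling $m$ if necessary, arrange that $\kappa$ has odd $2$-adic valuation. Finally, put
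$$\bar c:=\max_l|c_l|,\qquad \eta:=\frac1{2^{d+4}(p+2)\,\bar c}.$$
The constants $C$, $Q$ and $P$ are then fixed, in that order, as in Section 5.3.

**Definition 2.** For $0\le l\le p+1$, a rise has *level $l$* iff its residue is congruent to $4^l$ modulo $4^lL$. Rises of level $0$ are *senders*, and those of level $p+1$ are *receivers*. A rise $k$ of level $l$ *shows* the bit $\beta\in\{0,1\}$ iff
$$\|c_l\,\xi(k)-\beta/2\|\le2\bar c\eta .$$
The first $K$ rises are *clean* iff every sender and receiver among them shows a bit, and every rise of level $1,\dots,p$ among them shows $0$.

The levels are disjoint because $L$ is even, and no rise shows both bits. In the range of Lemma 5, the rises of level $l$ are exactly those numbered $4^lk$ with $k\equiv1\pmod L$.

**Lemma 6** (Soundness). *Suppose the first $K$ rises of a window at a sufficiently large $\nu$ are clean. Then $K<\sqrt\nu$. Moreover, each receiver $4^{p+1}k\le K$ shows the same bit as the sender $k$.*

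The first assertion matters because the square-root law has only been established up to $\sqrt\nu$. A clean prefix cannot leave that range, so the formula does not have to measure it.

*Proof.* Suppose $K\ge\sqrt\nu$. Put $f(y)=2c_0x_\nu(y)$ for real $y\ge1$. By Lemma 5, $\|f(k)\|\le6\bar c\eta$ for every sender $k\le\sqrt\nu$. The $d$th forward difference with step $L$ therefore satisfies
$$\|\Delta_L^df(k)\|\le2^d\cdot6\bar c\eta<\tfrac14\tag{9}$$
for every sender $k\le\sqrt\nu-dL$.

On the other hand, $\Delta_L^df(k)=L^df^{(d)}(y)$ for some $y\in[k,k+dL]$. Since $A_i(\nu)=o(\Lambda_\nu)$ for $i\ge1$, there is a constant $C'>0$ such that
$$L^d|f^{(d)}(y)|=(C'+o(1))\,\Lambda_\nu\,y^{1/2-d}$$
uniformly in $y\ge1$. Choose a sender $k$ within $L$ of
$$(2C'\Lambda_\nu)^{2/(2d-1)}\asymp\nu^{(d-2)/(2d-1)} .$$
This quantity tends to infinity and is $o(\sqrt\nu)$. For this choice, $|\Delta_L^df(k)|\to\frac12$, contradicting (9).

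Thus Lemma 5 applies to all the first $K$ rises. Let the sender $k$ and the receiver $4^{p+1}k$ show $\beta$ and $\beta'$. The intermediate rises $4^lk$ show $0$. Equation (7) gives $\|(\beta+\beta')/2\|\le3\bar c\eta(p+2)<\frac12$, so $\beta=\beta'$. ∎

**Lemma 7** (Completeness). *Let $K\in\mathbb N$, and let $U$ be a finite set of square-free positive integers congruent to $1$ modulo $L$. There are arbitrarily large $\nu\in P\mathbb N$ such that, in every window at $\nu$, the first $K$ rises are clean, and a sender $k\le K$ shows $1$ iff its square-free part lies in $U$.*

*Proof.* For $0\le i\le p$ and odd square-free $u\le K$, put $B_{iu}(\nu)=A_i(\nu)u^{1/2-i}/Q$. For a sender $k=e^2u\le K$,
$$c_l\,x_\nu(4^lk)=\sum_{i=0}^pc_l\,(2\cdot4^{-i})^l\,e^{1-2i}\,B_{iu}(\nu).\tag{10}$$
These are finitely many rational linear forms in the $B_{iu}$. Let $D$ be a common denominator of their coefficients. Their values modulo one then depend continuously on the $B_{iu}$ modulo $D$.

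We claim that the vectors $(B_{iu}(Py)/D)_{i,u}$, for integer $y$, are equidistributed modulo one. Let $\Phi(y)$ be a non-trivial integer combination of the coordinates, and let $i$ be the least index that it involves. Then
$$\Phi(y)\sim\Bigl(\sum_u n_u\sqrt{\kappa u}\Bigr)(Py)^{\alpha_i},$$
with rationals $n_u$ that are not all zero.

Each $\sqrt{\kappa u}$ is a rational multiple of the square root of a square-free integer. These integers are distinct, and they are even because $\kappa$ has odd $2$-adic valuation. The sum in parentheses is therefore irrational. Consequently, the leading term of $\Phi$ has either a non-integer exponent or an irrational coefficient, and no rational polynomial can cancel it. Since $\alpha_i>0$, Proposition 4 and Weyl's criterion prove the claim.

Let $W$ be the product of $e^{2p}$ over all odd $e\le K$. By the claim, for arbitrarily large $\nu\in P\mathbb N$, the numbers $B_{iu}(\nu)$ are as close as we wish, modulo $D$, to the targets
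$$W\lambda_i\quad(u\in U),\qquad\qquad 0\quad(u\notin U).$$

Evaluate (10) at these targets. For $u\notin U$, the result is zero. For $u\in U$, both $u$ and $e^2u$ are $1$ modulo $L$, so $e^2\equiv1\pmod L$. Each $We^{1-2i}$ is then an integer congruent to $We$ modulo $L$. Hence (10) becomes
$$\sum_iWe^{1-2i}\omega_{li}\equiv We\sum_i\omega_{li}\pmod 1 .$$
As $We$ is odd, (8) shows that this is $\frac12$ for $l\in\{0,p+1\}$, and $0$ otherwise.

Take $\nu\ge K^2$ large, with every form (10) within $\bar c\eta$ of its target modulo one. By Lemma 5, the rises show the required bits. ∎

### 5.5. Undecidability

**Theorem 3.** *Let $v$ be any motion as in Assumption 1, of degree at least three. There is an integer $\mu$ for which the fixed signal $z$ determined by $v$ and (3) has the following property. It is undecidable, given an MTL formula $\psi$ with only bounded operators, whether $z,0\models\lozenge\psi$.*

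The proof runs the tag system through the channel. Lemma 7 does not give complete control of the sent bits, since a $1$ at $u$ reappears at the senders $e^2u$. We therefore encode a letter by two nearby ones. Their unwanted copies lie too far apart to encode anything.

*Proof.* **The property of windows.** Given a clean prefix of rises, list the bits of its senders to obtain the *sent word*. Obtain the *received word* from its receivers in the same way. In either word, an occurrence of $10^{a-1}1$ with $1\le a\le S$ is a *message* $a$, dated by the rise that carries its last bit. Merge the messages by date, writing $!a$ for a sent message and $?a$ for a received one. Call the result the *log*.

For a non-empty tag word $w$, write $!w$ for the sequence that sends its letters, and let
$$\mathcal L_w:=\ !w\ \bigl\{\,?a\ ?a'\ !\pi(a)\ \bigm|\ 1\le a<S,\ 1\le a'\le S\,\bigr\}^*\ ?S .$$
Call a window *$w$-accepting* iff some clean prefix of its rises has its log in $\mathcal L_w$.

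This property is effectively FO-definable. Rises, levels and shown bits are determined by the labels. Each message involves a bounded number of consecutive senders or receivers. Since the productions are non-empty, membership in $\mathcal L_w$ is determined by a bounded prefix, a bounded suffix and the factors of bounded length.

**The formula.** Use Proposition 1 to express this property by a temporal formula on windows. Replace its letters by formulas for the observable labels. Recursively replace each strict until, with translated arguments $\chi_1$ and $\chi_2$, by
$$\bigl(\mathsf{beat}\to(\neg\mathsf{stop}\wedge\chi_1)\bigr)\ \mathsf U\ \bigl(\mathsf{beat}\wedge\neg\mathsf{stop}\wedge\chi_2\bigr).$$
Call the result $\chi_w$. At the first beat of a sufficiently late window, it holds iff the window is $w$-accepting.

Only finitely many observable functions have been used, and none depends on $w$. Choose $\mu$ suitable for all of them. Choose an integer $T>0$ beyond which their formulas are correct and Lemmas 5 and 6 apply. Put
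$$\psi_w:=\lozenge_{\{T\}}\Bigl(\mathsf{start}\wedge\bigl(\neg\mathsf{beat}\ \mathsf U\ (\mathsf{beat}\wedge\chi_w)\bigr)\Bigr).$$
The map $w\mapsto\psi_w$ is computable, because the finitely many choices made so far are independent of $w$. Furthermore, $z,0\models\lozenge\psi_w$ iff a $w$-accepting window opens after time $T$. By Proposition 3, it remains to show that this happens iff $w$ is accepted.

**From a window to a computation.** Suppose such a window exists. By Lemma 6, its received word is a prefix of its sent word, and each bit is received after it is sent. The same is then true of messages, so the log is a valid run of a queue.

After $!w$, the queue contains $w$. Each block $?a\,?a'\,!\pi(a)$ performs one step of the tag system. The final $?S$ shows that the last word begins with $S$. Hence $w$ is accepted.

**From a computation to a window.** Suppose $w$ is accepted. Its computation gives a valid queue run in $\mathcal L_w$, which sends letters $a_1,\dots,a_N$ and receives the first $N'$ of them. Append the remaining receive events at the end, and put $\Theta=4^{p+1}$.

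We first choose reals $0<y_1<\dots<y_N$ such that placing send $i$ at $y_i$, and receive $i$ at $\Theta y_i$, reproduces the order of events. Choose them successively. The next send must follow all preceding events. It must also precede the receipt of the oldest pending message, if there is one. By induction that receipt is later than all preceding events, so a non-empty open interval is available. We may therefore also make $y_i/y_{i'}$ irrational whenever $i\ne i'$.

Now let $R\to\infty$. Among the integers congruent to $1$ modulo $L$ in $[Ry_i,Ry_i+R^{2/3}]$, the proportion that are not square-free is at most
$$\sum_{\ell\ge3\text{ odd}}\ell^{-2}+O(R^{-1/6})<\tfrac14 .$$
The same bound holds after shifting the interval by $a_iL$. So there is $u_i\equiv1\pmod L$, with $u_i=(1+o(1))Ry_i$, such that both $u_i$ and $u_i+a_iL$ are square-free.

For a large fixed $R$, apply Lemma 7 with
$$U=\{u_i,\ u_i+a_iL\mid1\le i\le N\},\qquad K=\Theta\,(u_{N'}+a_{N'}L).$$
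The senders up to $K$ that show $1$ are the numbers $e^2u_i$ and $e^2(u_i+a_iL)$ in that range, with $e^2\equiv1\pmod L$. Since $K=O(R)$, only boundedly many $e$ occur.

The reals $e^2y_i$ are distinct. Ones belonging to different pairs $(e,i)$ are therefore more than $S$ positions apart in the sent word, once $R$ is large. The two ones belonging to $(e,i)$ are $e^2a_i$ positions apart. For $e>1$, this exceeds $L$, and hence $S$.

Thus the only messages come from $e=1$. They are $a_1,\dots,a_N$, sent at rises $(1+o(1))Ry_i$. By Lemma 6, the first $N'$ are received at $\Theta$ times those indices, the last of them at rise $K$. The log is the prescribed run. Lemma 7 supplies such a window after any given time. ∎

**Remark 1.** For bounded $\psi$, satisfaction somewhere in a given bounded time interval is decidable by quantifier elimination. Theorem 3 therefore implies that no computable function of $\psi$ bounds the first time at which $\psi$ holds, even though the trace of $z$ is periodic.

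## 6. Examples

### 6.1. The cubic motion

For $v(t)=t^3$, we have $q(t)=3t^2+3t+1$ and $\rho(t)=t^2/(2t+1)$. Hence
$$\tau_\nu=\nu+\sqrt{\nu^2+\nu},\qquad p=0,\qquad X_\nu(k)=\Lambda_\nu\sqrt k,\qquad\Lambda_\nu^2\sim\frac{48\nu}m .$$
Relation (7) is simply $\sqrt{4k}=2\sqrt k$. A bit sent at rise $k$ is received at rise $4k$, and there are no intermediate levels.

In fact $p=0$ for every cubic or quartic motion. In higher degree, the offset $\varepsilon_\nu$ may be amplified without bound by $\Lambda_\nu$. The intermediate levels cancel its effect.

### 6.2. Case study: a convoy with an untimed specification

Let several robots execute the trajectory $x$ of Theorem 3 at constant time offsets, so that the joint trajectory is
$$\mathbf x(t)=\bigl(x(t+\theta_1),\dots,x(t+\theta_N)\bigr).$$
Each robot has its own copies of $\mathtt g_1$ and $\mathtt g_2$. As in [1], a formula of LTL without next is evaluated on a trace, using the ordinary non-strict until $\mathcal U$. Each robot separately has a lasso trace.

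**Corollary 1.** *For every motion as in Theorem 3, there are rational offsets $\theta_1,\dots,\theta_N\ge0$ such that verifying the fixed trajectory $\mathbf x$ against LTL without next is undecidable.*

*Proof.* Construct $\lozenge\psi_w$ with $\mathsf U=\mathscr U_{(0,\infty)}$. Delays commute with Boolean connectives and with this until, so they can be pushed to the atoms. The accumulated delays belong to a finite set independent of $w$. Take these, together with $0$, as the offsets. We obtain an equivalent formula about $\mathbf x$ whose only temporal operator is $\mathscr U_{(0,\infty)}$.

Let $E$ be the disjunction of all copies of $\mathtt g_1$. The joint signal has a trace that alternates between instants satisfying $E$ and open intervals satisfying no proposition. Every subformula is constant on each piece. On an open piece, $\varphi\,\mathscr U_{(0,\infty)}\psi$ holds iff the trace satisfies
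$$\Omega:=\varphi\ \mathcal U\ \bigl(\psi\wedge(E\vee\varphi)\bigr)$$
there. At an instant, it holds iff $\Omega$ holds on the following open piece. Both cases are expressed by $E\ \mathcal U\ (\neg E\wedge\Omega)$. Applying this translation recursively produces a formula of LTL without next. ∎

For motions of degree at most two, the same convoy problem is decidable by Theorem 1, provided each proposition concerns a single robot and the offsets are rational.

## 7. Conclusion

The LTL verdict for a cyclic polynomial trajectory depends only on its loop. Timed specifications also see the motion, and for polynomial motions we have located where exact verification ends. It is always possible without punctual intervals. With them, it is possible for all loops and regions precisely when the motion has degree at most two. Beyond that degree, a trajectory compared with its own delayed copies contains every accepting computation of a universal tag system.

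Two questions remain. The first region in (3) depends on the motion and has many points, and we do not know whether a single half-line suffices. We have also not determined the complexity of the procedures in Section 4.
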